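# On the statistical query complexity of random fermionic Gaussian states and their subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** West recently proved that Born distributions from the symmetric space DIII are hard to learn on average from statistical queries, when the state is a column of a random fermionic covariance matrix. We ask how far this hardness extends to the Gaussian states themselves. For a Haar-random pure Gaussian state of $n$ modes, learning the occupation distribution to a small constant accuracy takes $\Omega(e^{cn^2\tau^2})$ queries of tolerance $\tau$. For a learner restricted to $\lfloor n/\log^2n\rfloor$ fixed modes, with accuracy a small multiple of $\log^{-3}n$, we prove matching lower and upper bounds. The logarithm of the query complexity is then $n^2\tau^{4/3}$, up to polylogarithmic factors, for $n^{-3/2}\log^{12}n\le\tau\le\log^{-7}n$. Polynomially many queries become sufficient for this subsystem at tolerance $n^{-3/2+o(1)}$, far below the value $1/n$ suggested by counting dimensions.

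## 1. Introduction

Random states are a standard source of hard learning problems. In the statistical query model [2], a learner sees expectation values of bounded diagonal observables up to a tolerance $\tau$, and must reconstruct the Born distribution. Nietner et al. [3] proved this hard on average for random unitary circuits. Shaya et al. [4] treated the orthogonal and symplectic groups, and West [1] the symmetric spaces AI, AII and DIII. For the uniform ensembles in Hilbert space dimension $d$, the bounds have the form $\exp(cd\tau^2)$.

The space DIII $=\mathrm{SO}(2n)/\mathrm U(n)$ is the manifold of even pure fermionic Gaussian states. As Ref. [1] points out, however, its DIII theorem concerns a single column of the covariance matrix, rather than the many-body state which that matrix describes. This leaves the question:

> *How much of the hardness of DIII survives for the Gaussian states themselves, and at what tolerance does it end?*

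Aaronson and Grewal [6] asked whether free-fermion distributions can be learnt from occupation measurements. Nietner [5] proved worst-case hardness by embedding parities, and left the average case open. Tomography with general measurements is well understood [7, 8], and the law of an individual output probability is known [9]. To our knowledge, no average-case statistical query lower bound has been published for these distributions.

The method of Refs. [1, 3, 4] compares the unknown distribution with one fixed reference. Here it cannot work below tolerance $n^{-1/2}$, because the mean occupation of a single mode already fluctuates that much. We go past this point and, for subsystems, find where hardness stops.

**Theorem 1 (Informal).** *Suppose the learner sees $m=\lfloor n/\log^2n\rfloor$ fixed modes of a random Gaussian state, and must learn their distribution to accuracy a small multiple of $(m/n)^{3/2}$. At tolerance $n^{-a}$ with fixed $0<a<3/2$, the query complexity is $\exp(n^{2-4a/3+o(1)})$. For $a>3/2$ it is polynomial.*

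**Theorem 2 (Informal).** *Learning the distribution of all $n$ modes to a small constant accuracy takes $\Omega(e^{cn^2\tau^2})$ queries, even if non-diagonal observables are allowed.*

Theorem 2 follows the familiar law, with $d$ replaced by the dimension of DIII. Theorem 1 does not. At $\tau=1/n$, where that law gives nothing, the subsystem still needs $\exp(n^{2/3+o(1)})$ queries.

The reason is that occupation correlations depend on products of covariance blocks around cycles of modes, as in the learning of determinantal processes [10]. Rotating the off-diagonal blocks independently changes no one- or two-body correlation, so the first observables to notice it are triangles. The main difficulty is that the hidden rotations are dependent under the Haar measure. We control them by convexity.

Several of our tools are adapted from earlier work. The concentration argument combines the Prékopa–Leindler method of Bobkov and Ledoux [12] with the moment methods of Refs. [13, 14]. We count cycles by Rudin's method [15], and the exponent $4/3$ reflects Blei's theory of combinatorial dimension [16]. Hiding a small random perturbation, as we do for Theorem 2, is familiar from lower bounds for mean estimation [11].

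Section 2 gives the formal statements and the tools. Section 3 proves Theorem 2, Sections 4 and 5 prove Theorem 1, and Section 6 discusses what remains open.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $c,C$ denote positive absolute constants. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

### 2.1. Statistical query learning

Let $\gamma_1,\dots,\gamma_{2n}$ be Majorana operators. The operator $Z_j=-i\gamma_{2j-1}\gamma_{2j}$ equals $(-1)^{x_j}$ on the occupation string $x$. A Gaussian state is determined by its antisymmetric covariance matrix, with entries $\Gamma_{ab}=-i\langle\gamma_a\gamma_b\rangle$ for $a\ne b$. A Haar-random Gaussian state has covariance matrix
$$O(\mathbb 1_n\otimes J)O^{\mathsf T},\qquad O\sim\mathrm{SO}(2n),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
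Let $\mu_{n,m}$ be the law of its upper-left $2m\times2m$ corner $\Gamma$. Let $P$ be the Born distribution of these $m$ modes, and put $\rho=m/n$.

A query is a function $\varphi:\{0,1\}^m\to[-1,1]$, and the oracle may return any number within $\tau$ of $\mathbb E_P\varphi$. As in Ref. [1], the learner outputs a function $Q$, with error $\mathrm d_{\rm TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. It *$\varepsilon$-learns a fraction $\beta$* if, against every legal oracle, the error is at most $\varepsilon$ with probability at least $\beta$. Learners may be adaptive, randomised and computationally unbounded.

**Theorem 1 (Formal).** *Fix $\beta\in(0,1)$ and $\delta>0$. Let $n$ be sufficiently large, $\sqrt n\le m\le n/2$ and $\varepsilon=\delta\rho^{3/2}$. Consider $\varepsilon$-learning a fraction $\beta$ of $\mu_{n,m}$.*

*(a) If $m\le n/\log^2n$, $\delta\le10^{-4}\beta$ and $n^{-3/2}\log^{12}n\le\tau\le1$, the number of queries must satisfy*
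$$q\ge\exp\big(n^2\tau^{4/3}/\log^{14}n\big).$$

*(b) If $n^{-3/2}\le\tau\le\rho^{3/2}/\log^3n$, then $\exp(Cn^2\tau^{4/3}\log^5n)$ non-adaptive queries suffice.*

*(c) There is $c_0=c_0(\beta,\delta)>0$ such that, if $\tau\le c_0n^{-3/2}$, then $m^3$ non-adaptive queries suffice.*

**Theorem 2 (Formal).** *There is an absolute $\varepsilon_0>0$ such that, for large $n$, $0<\varepsilon\le\varepsilon_0$ and $\tau>0$, any algorithm that $\varepsilon$-learns a fraction $\beta$ of $\mu_{n,n}$ makes*
$$q\ge\frac{\beta-e^{-cn}}2\exp\left[\binom n2\frac{\tau^2}{256\,\varepsilon^2}\right]$$
*queries. This holds even if it may query any observable of norm at most one.*

Both lower bounds let the oracle's default answers depend on side information.

**Lemma 1.** *Let $Y$ be jointly distributed with $\Gamma$, and let $a_Y(\varphi)$ be any rule for answering queries. If an algorithm $\varepsilon$-learns a fraction $\beta$ with $q$ queries, then there are $\varphi_1,\dots,\varphi_q$ and $Q$, depending only on $Y$, with*
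$$\beta\le\Pr[\mathrm d_{\rm TV}(P,Q)\le\varepsilon]+\Pr\Big[\max_j|\mathbb E_P\varphi_j-a_Y(\varphi_j)|>\tau\Big].$$

*Proof.* Let the oracle return $a_Y(\varphi)$ when this is legal, and the exact value otherwise. Fix the learner's coins so that it succeeds with probability at least $\beta$. Let $\varphi_j$ and $Q$ be its queries and output when every answer is given by $a_Y$. Outside the second event, the real run coincides with this one. ∎

### 2.2. Correlations and cycles

Write $Z_S=\prod_{j\in S}Z_j$ and $\widehat P(S)=\sum_xP(x)Z_S(x)$. Cauchy–Schwarz and Parseval give
$$4\,\mathrm d_{\rm TV}(P,Q)^2\le\sum_S\big(\widehat P(S)-\widehat Q(S)\big)^2.\tag{1}$$
We also use hypercontractivity [20]: under the uniform measure on the cube, a function $g$ of degree at most three satisfies $\|g\|_r\le(r-1)^{3/2}\|g\|_2$ for $r\ge2$.

For modes $i,j$, let $\Gamma_{ij}$ denote the corresponding $2\times2$ block. For a cycle $L=(i_1\dots i_\ell)$ of distinct modes, put
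$$t_L=-\tfrac12\operatorname{tr}(J\Gamma_{i_1i_2}J\Gamma_{i_2i_3}\cdots J\Gamma_{i_\ell i_1}).$$
Wick's theorem and Dyson's cycle expansion [19] give
$$\widehat P(S)=\operatorname{Pf}\Gamma_S=\sum_{\pi\in\mathrm{Sym}(S)}\ \prod_{L\text{ a cycle of }\pi}t_L,\tag{2}$$
where $\Gamma_S$ is the restriction to the modes in $S$. To check the second equality, put $J_z=\bigoplus_jz_jJ$ and compare multilinear terms in
$$\sum_Sz^S\operatorname{Pf}\Gamma_S=\det(1-J_z\Gamma)^{1/2}=\exp\Big(-\sum_{\ell\ge1}\frac{\operatorname{tr}(J_z\Gamma)^\ell}{2\ell}\Big).$$

We have $t_{ij}=-\det\Gamma_{ij}$, and $t_{ijk}$ is symmetric in its indices. Hence $\widehat P(\{i,j,k\})$ is $2t_{ijk}$ plus a polynomial in shorter cycles. In particular, each $t_L$ with $|L|\le3$ is a polynomial in correlations of order at most three.

### 2.3. Sampling a subsystem

For $m\le n/2$, the paired singular values $y_1,\dots,y_m\in[0,1]$ of $\Gamma$ have density proportional to $\prod_{j<k}(y_j^2-y_k^2)^2\prod_j(1-y_j^2)^{n-2m}$ [18, Eq. (13)]. The first product is the Jacobian for antisymmetric matrices. By orthogonal invariance, $\mu_{n,m}$ therefore has Lebesgue density proportional to
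$$\det(1+\Gamma^2)^{(n-2m)/2},\qquad\|\Gamma\|<1.\tag{3}$$

Suppose that $G$ is a random antisymmetric $2k\times2k$ matrix, $k\ge2$, with $\|G\|\le1$ and law invariant under conjugation by $\mathrm{SO}(2k)$. For unit vectors $u,v$, the vector $Gv$ is isotropic in $v^\perp$. The spherical cap bound gives
$$\Pr[|u^{\mathsf T}Gv|>t]\le2e^{-kt^2/2}.\tag{4}$$

**Lemma 2.** *Let $\Gamma\sim\mu_{n,m}$ with $m\le n/2$, and put $\lambda=6\sqrt{(\log n)/n}$.*

*(i) For every $k$, $\ \mathbb E\sum_{|S|=k}\widehat P(S)^2\le\rho^k$.*

*(ii) $\Pr[\|\Gamma\|>10\sqrt\rho]\le e^{-3m}$. With high probability $|\Gamma_{ij}|\le\lambda$ for all $i,j$.*

*(iii) On any fixed number of modes, the entries of $\sqrt{2n}\,\Gamma$ above the diagonal converge, in law and in all moments, to independent standard normals.*

*Proof.* (i) For the full matrix, the sum of the squared Pfaffians of all principal $2k\times2k$ submatrices is orthogonally invariant, and so equals $\binom nk$. All $\binom{2n}{2k}$ terms have the same mean. The expectation in question is thus
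$$\binom mk\binom nk\Big/\binom{2n}{2k}\le\rho^k\binom nk^2\Big/\binom{2n}{2k}\le\rho^k.$$

(ii) Apply (4) to the full matrix. A $\frac14$-net of the sphere in $\mathbb R^{2m}$ bounds the first probability by $2\cdot9^{4m}e^{-25m/2}\le e^{-3m}$. Each entry exceeds $\lambda/2$ in modulus with probability at most $2n^{-9/2}$.

(iii) For fixed $m$ and $X=\sqrt{2n}\,\Gamma$, the function (3) tends to $e^{-|X|^2/4}$. It is at most $e^{-|X|^2/8}$ once $n\ge4m$. ∎

### 2.4. Concentration of measure

Let $E$ be a finite set, and regard the torus $(S^1)^E$ as a subset of $(\mathbb R^2)^E$. Call a probability measure on the torus *regular* if its density is proportional to $e^{-W}$, where $W$ is convex on $(\mathbb R^2)^E$ and
$$|W(\theta)-W(\theta')|\le\eta\sum_e|\theta_e-\theta_e'|.$$
Here $\eta>0$ is an absolute constant, fixed in the next proof.

**Lemma 3.** *Under a regular measure, every Lipschitz $f$ satisfies $\operatorname{Var}f\le C\,\mathbb E|\nabla f|^2$. If $f$ is a polynomial on $(\mathbb R^2)^E$ of degree at most $K$, and $p\ge2$, then*
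$$\|f-\mathbb Ef\|_p\le\sum_{k=1}^K(C\log p)^k\,\big\|\langle\mathbb E\nabla^kf,\ \zeta^1\otimes\dots\otimes\zeta^k\rangle\big\|_p.\tag{5}$$
*The pairing is bilinear, and all coordinates of $\zeta^1,\dots,\zeta^k$ are independent uniform complex phases.*

*Proof.* **Lifting to a cube.** Give $[-1,1]$ the density proportional to $e^{-u^2/2}$. Let $\theta(u)\in S^1$ have angle $2\pi$ times its distribution function. Then $\theta(u)$ is uniform, and $|\theta'|,|\theta''|\le C_1$ for some absolute $C_1$. Our measure is the image of the measure on $[-1,1]^E$ with potential $\Phi(u)=|u|^2/2+W(\theta(u))$.

In each coordinate, $\theta(\frac{u+u'}2)$ is within $C_1|u-u'|^2/8$ of $\frac12(\theta(u)+\theta(u'))$. The two properties of $W$ then show that $W(\theta(u))+\eta C_1|u|^2/2$ is convex. Take $\eta=1/(2C_1)$, so that $\Phi-|u|^2/4$ is convex.

**Entropy.** For smooth $g$ on the cube and $0<s<1$, let
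$$g_s(z)=\sup\big\{g(u)-\tfrac14s(1-s)|u-u'|^2:\ (1-s)u+su'=z\big\},$$
with $u,u'$ in the cube. The Prékopa–Leindler inequality gives $\mathbb Ee^{g_s}\ge(\mathbb Ee^{g/(1-s)})^{1-s}$. Put $v=u-u'$, so that $u=z+sv$, and expand to first order in $s$. This yields
$$\operatorname{Ent}(e^g)\le\mathbb E\Big[e^g\sup_{|v|_\infty\le2}\big(\langle\nabla g,v\rangle-|v|^2/4\big)\Big],\tag{6}$$
where $\operatorname{Ent}h=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. The supremum is at most $|\nabla g|^2$. Linearising gives $\operatorname{Var}g\le2\mathbb E|\nabla g|^2$, which proves the first claim.

**Moments.** Define $[a]=\sup\{\langle a,y\rangle:|y|_\infty\le1,\ |y|\le\sqrt p\}$, and note that $[a]\ge|a|$. Let $f$ be real, non-constant and of mean zero on the cube. Put $w=[\nabla_uf]$, $M=\|w\|_p$ and $X=(f^2+M^2)^{1/2}$.

For $2\le t\le p$ and $|v|_\infty\le2$ we have $\langle\nabla X,v\rangle\le w(2+|v|/\sqrt t)$. Apply (6) to $g=t\log X$, and then use Hölder's inequality and $X\ge M$:
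$$\operatorname{Ent}(X^t)\le t\,\mathbb E[2X^{t-1}w+X^{t-2}w^2]\le3tM\|X\|_t^{t-1}.$$
Hence
$$\frac{d}{dt}\|X\|_t=\frac{\operatorname{Ent}(X^t)}{t^2\|X\|_t^{t-1}}\le\frac{3M}t.$$
The variance bound gives $\|X\|_2\le2M$, so $\|f\|_p\le CM\log p$. By the chain rule, $w\le2C_1[\nabla f]$, where $\nabla f$ is the gradient in $(\mathbb R^2)^E$.

**Iteration.** For $y$ as in the definition of $[a]$, the function $h=\prod_j(1+y_j\operatorname{Re}\zeta_j)$ is a probability density with $\mathbb Eh^2\le e^{p/2}$. Interpolation gives $\|h\|_{p/(p-1)}\le\sqrt e$. Since $\langle a,y\rangle=2\mathbb E[h\langle a,\zeta\rangle]$, both $[\operatorname{Re}a]$ and $[\operatorname{Im}a]$ are at most $4\|\langle a,\zeta\rangle\|_p$. Thus every complex polynomial satisfies
$$\|f-\mathbb Ef\|_p\le C\log p\,\|\langle\nabla f,\zeta^1\rangle\|_p,$$
where the last norm is over both $\theta$ and $\zeta^1$. For fixed $\zeta^1$, split off the mean of $\langle\nabla f,\zeta^1\rangle$ and apply the same inequality to the remainder. After $K$ steps we obtain (5). ∎

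## 3. The whole state

This section proves Theorem 2. Put $N=\binom n2$, and let $U$ be a Haar-random Gaussian unitary, corresponding to $O\in\mathrm{SO}(2n)$. Let $a_i^\dagger$ be the creation operators, write $|ij\rangle=a_i^\dagger a_j^\dagger|0\rangle$, and define
$$A(U)=\frac1N\sum_{i<j}\sum_x|\langle x|U|0\rangle|\,|\langle x|U|ij\rangle|.$$

**Lemma 4.** *$\Pr[A(U)<1/2]\le e^{-cn}$.*

*Proof.* Gaussian unitaries include a copy of $\mathrm{SU}(2)$ acting on the span of $|0\rangle$ and $|ij\rangle$. By invariance, the pair $(\langle x|U|0\rangle,\langle x|U|ij\rangle)$ is isotropic in $\mathbb C^2$. Its squared length sums to $2$ over $x$, so
$$\mathbb EA=2\int_0^1\sqrt{b(1-b)}\,db=\pi/4.$$

Pure Gaussian states satisfy
$$1-|\langle\psi|\psi'\rangle|^2\le|\Gamma-\Gamma'|^2/8,\tag{7}$$
because the right side is the mean number, in $\psi'$, of quasiparticles above $\psi$. Up to phases, each column of $U$ is therefore a $1$-Lipschitz function of $O$, and $A$ is $2$-Lipschitz. On $\mathrm{SO}(d)$, such a function falls $t$ below its mean with probability at most $e^{-(d-2)t^2/96}$ [21, Theorem 5.17]. ∎

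*Proof of Theorem 2.* Let $r=8\varepsilon$. Let $z=(z_{ij})_{i<j}$ have independent circular complex Gaussian entries with $\mathbb E|z_{ij}|^2=r^2/N$. Let $\psi_z$ be the normalisation of
$$\phi_z=\exp\Big(\sum_{i<j}z_{ij}a_i^\dagger a_j^\dagger\Big)|0\rangle.$$
The state $U\psi_z$ is a Haar-random Gaussian state. Call its Born distribution $P_z$, and take the side information to be $Y=U$.

Let $\mathsf z$ be the antisymmetric matrix with entries $z_{ij}$. Then $\langle\phi_z|\phi_z\rangle=\det(1+\mathsf z^\dagger\mathsf z)^{1/2}\le e^{|z|^2}$. The Fubini–Study metric is the complex Hessian of the logarithm of this squared norm, namely
$$\tfrac12\operatorname{tr}\big[(1+\mathsf z^\dagger\mathsf z)^{-1}d\mathsf z^\dagger(1+\mathsf z\mathsf z^\dagger)^{-1}d\mathsf z\big]\le|dz|^2.$$
So the expectation of an observable of norm at most one is $2$-Lipschitz in $z$. Let the default answer be its average over $z$. By Gaussian concentration, this answer is illegal with probability at most $2\exp(-N\tau^2/4r^2)$.

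It remains to show that $U$ does not determine $P_z$. Put $|\xi\rangle=\sum z_{ij}|ij\rangle$. For $|z|\le1$, the part of $\phi_z$ with more than two particles has squared norm at most $e^{|z|^2}-1-|z|^2\le|z|^4$. Hence, in trace norm,
$$|\psi_z\rangle\langle\psi_z|-|\psi_{-z}\rangle\langle\psi_{-z}|=2\big(|\xi\rangle\langle0|+|0\rangle\langle\xi|\big)+O(|z|^2).$$
For $|z|>1$ this is trivial. Taking the mean modulus of a Gaussian, and bounding a root mean square below by a mean, we get
$$\mathbb E_z\,\mathrm d_{\rm TV}(P_z,P_{-z})\ge2\sum_x\mathbb E_z\big|\operatorname{Re}\,\langle x|U|\xi\rangle\overline{\langle x|U|0\rangle}\big|-Cr^2\ge\frac{2r}{\sqrt\pi}A(U)-Cr^2.$$

If $A(U)\ge1/2$ and $\varepsilon_0$ is small, this is at least $r/2$. Since $z$ and $-z$ have the same law, every fixed $Q$ then has $\mathbb E_z\mathrm d_{\rm TV}(P_z,Q)\ge r/4=2\varepsilon$. This distance is $1$-Lipschitz in $z$, so it is at most $\varepsilon$ with probability at most $e^{-N/64}$. Lemmas 1 and 4 give
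$$\beta\le e^{-cn}+e^{-N/64}+2q\exp(-N\tau^2/256\varepsilon^2),$$
which is the claim after decreasing $c$. ∎

## 4. Proof of Theorem 1(a)

Throughout this section $\sqrt n\le m\le n/\log^2n$. We first choose the side information, and then bound the two terms of Lemma 1.

### 4.1. Hidden rotations

Let $E$ be the set of pairs of modes. For $\theta\in(\mathbb R^2)^E$, define $\theta\cdot\Gamma$ by multiplying each block $\Gamma_{ij}$, $i<j$, on the left by $\theta_{ij,1}\mathbb 1+\theta_{ij,2}J$. The diagonal blocks are unchanged, and antisymmetry fixes the rest. On the torus this is an orthogonal group action preserving every $t_i$ and $t_{ij}$.

Draw $\theta$ uniformly from the torus, independently of $\Gamma$, and reveal $Y=\theta^{-1}\cdot\Gamma$. The quadratic term in the logarithm of (3) is constant on each orbit. So the conditional law $\nu$ of $\theta$ given $Y$ has density proportional to $e^{-V(\theta\cdot Y)}$, where
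$$V(\Gamma)=\frac{n-2m}2\sum_{j\ge2}\frac{\operatorname{tr}(i\Gamma)^{2j}}j$$
for $\|\Gamma\|<1$, and $V=\infty$ otherwise. The function $V$ is nonnegative and convex.

For $\sigma\in\{\pm1\}^m$, call $\theta_{ij}\mapsto\sigma_i\sigma_j\theta_{ij}$ a *gauge transformation*. It conjugates $\theta\cdot Y$ by an orthogonal matrix, and preserves $V$ and all $t_L$.

**Lemma 5.** *With high probability over $Y$, all blocks of $Y$ have norm at most $\lambda$, and there is a gauge-invariant regular measure $\tilde\nu$ with $\mathrm d_{\rm TV}(\nu,\tilde\nu)\le e^{-\log^2n}$.*

*Proof.* The first claim is Lemma 2(ii); assume that it holds. Define
$$W(\theta)=\inf_{\theta'\in(\mathbb R^2)^E}\Big(V(\theta'\cdot Y)+\eta\sum_e|\theta_e-\theta_e'|\Big).$$
This function is finite, convex and gauge-invariant, and has the required Lipschitz bound. So $\tilde\nu\propto e^{-W}$ is regular.

The derivatives of $V$ with respect to the entries above the diagonal form the antisymmetric matrix $G=-2(n-2m)\Gamma^3(1+\Gamma^2)^{-1}$. Put
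$$s(\Gamma)=\max\Big\{4\|\Gamma\|,\ \frac{2\lambda}\eta\max_{i<j}|G_{ij}|\Big\},$$
with $s=\infty$ when $\|\Gamma\|\ge1$. Where $s(\theta\cdot Y)\le2$, the gradient of $V(\theta\cdot Y)$ in each $\theta_e$ has length at most $\eta$. By convexity, $W(\theta)=V(\theta\cdot Y)$ there. Thus $\nu$ and $\tilde\nu$ are proportional on $\{s\le2\}$.

On the invariant event $\|\Gamma\|\le10\sqrt\rho$, we have $\|G\|\le Cn\rho^{3/2}$. Lemma 2(ii), together with (4) applied to a multiple of $G$, gives
$$\Pr[s(\Gamma)>1]\le e^{-3m}+Cm^2\exp\Big(-\frac{cm}{\lambda^2n^2\rho^3}\Big)\le e^{-c'\log^3n}$$
for some absolute $c'>0$. Here we used $\rho\le\log^{-2}n$. By Markov's inequality, with high probability $\nu(s>1)\le\omega:=e^{-c'\log^3n/2}$.

We must also exclude that $\tilde\nu$ has mass where $s$ is large. The function $\chi=\min\{1,(2-s)_+\}$ is $Cn$-Lipschitz, since it vanishes for $\|\Gamma\|\ge1/2$ and $G$ is $Cn$-Lipschitz for $\|\Gamma\|\le1/2$. The variance bound of Lemma 3 and proportionality give
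$$\tilde\nu(s\le1)\,\tilde\nu(s\ge2)\le\operatorname{Var}_{\tilde\nu}\chi\le Cn^2\,\tilde\nu(1<s<2)\le Cn^2\omega\,\tilde\nu(s\le1).$$
Hence $\tilde\nu(s>1)\le Cn^2\omega$. The two measures agree after conditioning on $s\le1$, which proves the lemma. ∎

### 4.2. The answer to a query

Let $K=\lceil5\log n\rceil$. Define polynomials $F_S(\theta)$ by the right side of (2), evaluating cycles of length at most two at $Y$ and longer cycles at $\theta\cdot Y$. They are gauge-invariant, and on the torus $F_S(\theta)=\widehat P(S)$.

For a query $\varphi=\sum_S\varphi_SZ_S$ we have $\sum_S\varphi_S^2\le1$. Set
$$f_\varphi=\sum_{|S|\le K}\varphi_SF_S,\qquad a_Y(\varphi)=\mathbb E_{\tilde\nu}f_\varphi.$$
By Lemma 2(i), with high probability $\sum_{|S|>K}\widehat P(S)^2\le n^{-4}$. On this event,
$$|\mathbb E_P\varphi-f_\varphi(\theta)|\le n^{-2}\quad\text{for all }\varphi.\tag{8}$$

We also have, with high probability over $Y$,
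$$B:=\sum_{|R|\le K}(\mathbb E_{\tilde\nu}F_R)^2\le\log n.\tag{9}$$
Indeed, Lemma 2(i) gives $\mathbb E_\nu\sum_RF_R^2\le\frac12\log n$ with high probability. On the torus $|F_R|\le|R|!\,\lambda^{|R|}$, so
$$\sum_{|R|\le K}F_R^2\le\sum_{k\le K}(mK\lambda^2)^k\le n^C.$$
Replacing $\nu$ by $\tilde\nu$ therefore changes the mean of this sum by $o(1)$, and Jensen's inequality gives (9).

**Lemma 6.** *Let $Y$ satisfy Lemma 5 and (9), and let $\tau$ be as in Theorem 1(a). Let $p$ be the least even integer with $p\ge2n^2\tau^{4/3}/\log^{14}n$. For large $n$, every query satisfies*
$$\tilde\nu\big(|f_\varphi-a_Y(\varphi)|>\tau/2\big)\le e^{-p}.$$

*Proof.* We bound the terms of (5). Let $A=\mathbb E_{\tilde\nu}\nabla^kf_\varphi$. An index $I$ of this tensor is a list of $k$ edges, with one of two coordinates chosen for each.

**Support.** The derivative $\partial_If_\varphi$ vanishes unless the edges are distinct and form a graph of maximum degree at most two. If a vertex has degree one, the gauge transformation at that vertex changes the sign of $\partial_If_\varphi$, so $A_I=0$. Therefore $A_I\ne0$ only if the edges form vertex-disjoint cycles on a set $T$ of exactly $k$ vertices. In particular $k\ge3$.

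**Size.** For such an $I$, a permutation contributes to $\partial_IF_S$ only if it contains each of these cycles in one of its two orientations. So $\partial_IF_S=w_IF_{S\setminus T}$ when $S\supseteq T$, with a constant $|w_I|\le\lambda^k$, and $\partial_IF_S=0$ otherwise. Cauchy–Schwarz gives
$$A_I^2\le\lambda^{2k}B\sum_{S\supseteq T,\ |S|\le K}\varphi_S^2.$$
Each $T$ carries at most $2^k(k!)^2$ such indices, and each $S$ contains at most $\binom Kk$ sets $T$. Hence $|A|^2\le B(2K^2\lambda^2)^k$.

**Moments.** Let $g=\langle A,\zeta^1\otimes\dots\otimes\zeta^k\rangle$, and expand $g^{p/2}$ in monomials, which are orthonormal. One monomial involves a graph with at most $kp/2$ edges. The adjacency matrix of this graph has squared Frobenius norm at most $kp$, so the graph has at most $(kp)^{j/2}$ cycles of length $j$.

There are at most $2^k$ ways to choose cycle lengths summing to $k$. The graph thus supports at most
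$$2^k(kp)^{k/2}\cdot2^kk!\le(4K^{3/2}p^{1/2})^k=:D$$
indices with $A_I\ne0$. So each monomial arises from at most $D^{p/2}$ tuples of indices. Applying Cauchy–Schwarz to each coefficient gives
$$\|g\|_p^p=\|g^{p/2}\|_2^2\le D^{p/2}|A|^p.$$

Substituting into (5), we obtain
$$\|f_\varphi-a_Y(\varphi)\|_p\le\sqrt B\sum_{k\ge3}\kappa^k,\qquad\kappa=C(\log p)K^{7/4}p^{1/4}\lambda=O\big(\tau^{1/3}\log^{-1/4}n\big).$$
By (9) this is $O(\tau\log^{-1/4}n)$, and so at most $\tau/2e$ for large $n$. Markov's inequality finishes the proof. ∎

### 4.3. Distance to the learner's output

**Lemma 7.** *If $Q$ depends only on $Y$, then $\Pr[\mathrm d_{\rm TV}(P,Q)\le\delta\rho^{3/2}]\le2200\,\delta+o(1)$.*

*Proof.* Let $\Gamma,\Gamma'$ be conditionally independent copies given $Y$, and put $g=2^m(P-P')$. Norms of $g$ refer to the uniform measure on the cube. By Jensen's and the triangle inequality, the square of the probability in question is at most $\Pr[\|g\|_1\le4\delta\rho^{3/2}]$.

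The function $g$ has no component of degree at most two, so Lemma 2(i) gives $\mathbb E\|g\|_2^2\le8\rho^3$. Its cubic part $g_3$ has norm $2|t-t'|$, where $t=(t_{ijk})_{i<j<k}$. We claim that with high probability
$$\|g_3\|_2^2\ge\rho^3/7.\tag{10}$$

By Lemma 2(iii), the variables $(2n)^3t_{ijk}^2$ have mean $2+o(1)$ and bounded variance. For disjoint triples their covariance is $o(1)$. Therefore $|t'|^2/\rho^3\to1/24$ in probability.

Next, fix a unit vector $a$ indexed by triples, and put $H_{ij}=\sum_{k\ne i,j}a_{ijk}\Gamma_{jk}J\Gamma_{ki}$. The gauge transformation at $i$ changes its sign, so it has mean zero under $\tilde\nu$. Each edge variable occurs in at most one of its terms. The variance bound of Lemma 3 gives $\mathbb E_{\tilde\nu}|H_{ij}|^2\le C\lambda^4\sum_ka_{ijk}^2$, and so
$$\mathbb E_{\tilde\nu}|\langle a,t\rangle|\le\lambda\sum_{i<j}\mathbb E_{\tilde\nu}|H_{ij}|\le C\lambda^3m=o(\rho^{3/2}).$$
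Take $a=t'/|t'|$, which is independent of $\Gamma$ given $Y$, and return to $\nu$ by Lemma 5. Since $|t-t'|\ge|t'|-|\langle a,t\rangle|$, claim (10) follows.

Hölder's inequality and hypercontractivity give
$$\|g_3\|_2^2\le\|g\|_{4/3}\|g_3\|_4\le3^{3/2}\|g\|_1^{1/2}\|g\|_2^{1/2}\|g_3\|_2.$$
If (10) holds and $\|g\|_1\le4\delta\rho^{3/2}$, then $\|g\|_2\ge\rho^{3/2}/(756\,\delta)$. This has probability at most $8\cdot756^2\delta^2<(2200\,\delta)^2$. ∎

*Proof of Theorem 1(a).* Apply Lemma 1 with the answers $a_Y$, defined arbitrarily for exceptional $Y$. The failure probabilities of Lemma 5, (8) and (9), and the distance between $\nu$ and $\tilde\nu$, are each paid only once. Lemmas 6 and 7 then give
$$\beta\le0.22\,\beta+o(1)+qe^{-p}.$$
Since $p\ge2\log^2n$, we get $q\ge e^{p/2}$ for large $n$. ∎

## 5. The matching upper bound

We now allow $\sqrt n\le m\le n/2$. Long cycles can be recovered from triangles by coning over an extra mode $v$. If $\Gamma$ has independent standard normal entries above the diagonal, then for $L=(i_1\dots i_\ell)$ with $\ell\ge3$,
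$$t_L=-2^{\ell-2}\,\mathbb E\prod_{s=1}^\ell t_{vi_s}\,t_{vi_si_{s+1}}.\tag{11}$$
Here $i_{\ell+1}=i_1$, and the expectation is over the blocks $\Gamma_{vi_s}$ only. The appendix verifies this identity.

Given estimates $y_S$ of the correlations of order at most three, write
$$\mathcal E=\rho^{-3}\sum_{1\le|S|\le3}\big(y_S-\widehat P(S)\big)^2.$$

**Lemma 8.** *For each $\xi>0$ and large $n$, there is a rule turning any such estimates into a function $Q$ with*
$$\mathrm d_{\rm TV}(P,Q)^2\le\rho^3(X+C_\xi\mathcal E).$$
*Here $X\ge0$ depends only on $\Gamma$, $\mathbb EX\le\xi$, and $C_\xi$ depends only on $\xi$.*

*Proof.* Choose a constant $K_0\ge4$ with $2^{3-K_0}\le\xi$. By Lemma 2(i), $\mathbb E\sum_{|S|>K_0}\widehat P(S)^2\le\xi\rho^3$.

Fix $4\le k\le K_0$, and first suppose the entries are independent standard normals. In the expansion (2) on $k$ modes, replace each $t_L$ with $|L|\ge4$ by the empirical version of (11) over $h$ extra modes. The summands are conditionally independent and identically distributed, with finite moments. So as $h\to\infty$ these averages converge in every $L^r$, and the resulting expression converges to the Pfaffian in $L^2$.

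This expression is a polynomial in the Pfaffians on at most three of the $k+h$ modes. Take $h$ large and clip the inputs to a large interval. We obtain a bounded Lipschitz function $\Psi_k$ with mean squared error less than $\xi$. By Lemma 2(iii), the same bound holds for $\sqrt{2n}\,\Gamma$ when $n$ is large.

Set $\widehat Q(\emptyset)=1$, $\widehat Q(S)=y_S$ for $1\le|S|\le3$, and $\widehat Q(S)=0$ for $|S|>K_0$. For $4\le|S|=k\le K_0$, evaluate $\Psi_k$ on the rescaled estimates $(2n)^{|R|/2}y_R$. Average over all orderings of $S$ and all ordered choices of the extra modes, and multiply by $(2n)^{-k/2}$ to obtain $\widehat Q(S)$.

When $S$ is also uniform, each input of $\Psi_k$ is indexed by a uniform set of some size $j\le3$. Its mean squared error is at most $(2n)^j\binom mj^{-1}\rho^3\mathcal E\le C\mathcal E$. By Jensen's inequality, level $k$ contributes to (1) at most
$$\binom mk(2n)^{-k}(2X_k+C_\xi'\mathcal E),$$
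where $X_k$ is the average squared error of $\Psi_k$ on exact inputs, and $\mathbb EX_k\le\xi$. The prefactor is at most $\rho^32^{-k}$. Summing over all levels proves the lemma. ∎

Take $\xi=(1-\beta)\delta^2/4$. Then $X\le\delta^2/2$ with probability at least $(1+\beta)/2$. It suffices to arrange that $C_\xi\mathcal E\le\delta^2/2$ with high probability.

*Proof of Theorem 1(c).* Query every $Z_S$ with $1\le|S|\le3$. Then $\mathcal E\le n^3\tau^2\le c_0^2$. ∎

*Proof of Theorem 1(b).* Let $b=\lceil n\tau^{2/3}\log^2n\rceil\le m$, and divide the modes into at most $2m/b$ groups of size at most $b$. For each union $T$ of at most three groups, we estimate the vector
$$y^T=(\widehat P(S))_{S\subseteq T,\ 1\le|S|\le3}.$$
It is an $n^C$-Lipschitz function of $O(b^2)$ entries in $[-1,1]$. Its possible values therefore have a $\tau$-net $\mathcal N$ of size $\exp(Cb^2\log n)$.

For each pair of distinct $y,y'\in\mathcal N$, put $a=(y-y')/|y-y'|$ and $g_a=\sum_Sa_SZ_S$. Query $g_a/\log^2n$, clipped to $[-1,1]$. Under the uniform measure, hypercontractivity gives
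$$\mathbb E\big[g_a^2;\ |g_a|>\log^2n\big]\le\exp(-c\log^{4/3}n).$$
With high probability $\sum_S\widehat P(S)^2\le n$. On this event, Cauchy–Schwarz shows that clipping changes every $\mathbb E_Pg_a$ by at most $\tau$. So we learn each $\langle a,y^T\rangle$ to within $\tau\log^2n+\tau$.

Choose a net point that agrees with all these values to within $2\tau\log^2n$. The net point nearest to $y^T$ qualifies. Any two qualifying points are within $4\tau\log^2n$ of each other, since we queried the direction joining them. Our error on $y^T$ is thus at most $5\tau\log^2n$.

Taking each $y_S$ from one $T$ containing $S$, we obtain
$$\mathcal E\le\rho^{-3}(2m/b)^3\cdot25\tau^2\log^4n\le200/\log^2n.$$
The number of queries is at most $(2m/b)^3|\mathcal N|^2\le\exp(Cn^2\tau^{4/3}\log^5n)$. ∎

## 6. Discussion

The hardness of DIII extends to the Gaussian states themselves, but its doubly exponential size does not. The bound $\mathrm d_{\rm TV}(P,P')\le\frac14\|\Gamma-\Gamma'\|_{\rm tr}$ [7, Theorem 1] gives an $\varepsilon/8$-net of these distributions of size $\exp(Cn^2\log(n/\varepsilon))$. The minimum distance estimator [17] then learns with one query of tolerance $\varepsilon/4$ per pair of net points. For fixed $\varepsilon$ and $\beta$, the exponent in Theorem 2 is therefore optimal at this tolerance up to a factor $\log n$. For general observables its threshold $1/n$ is also right: by (7), measuring every covariance entry to within $\varepsilon/2n$ suffices.

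The same estimator needs only $n^{2+o(1)}$ samples in the setting of the informal Theorem 1. A learner with polynomially many queries instead needs tolerance at most $n^{-3/2+o(1)}$, the precision of an average over $n^{3-o(1)}$ samples. This is a statement about statistical queries, and not a running-time bound for arbitrary algorithms with samples.

The order of the accuracy in Theorem 1(a) cannot be improved. By Lemma 2(i) and (1), a sufficiently large multiple of $\rho^{3/2}$ is reached from one- and two-body correlations alone, at tolerance $\sqrt\rho/n$.

We have not determined the complexity of diagonal queries to the whole state at polynomially small tolerance. Theorem 1(a) requires that the learner see only the subsystem, and Lemma 5 uses $m\le n/\log^2n$ to keep the force on each hidden rotation small. Whether the exponent $n^2\tau^{4/3}$ persists up to $m=n$ remains open.

## References

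[1] M. West, *On the average-case complexity of learning states from the circular and Gaussian ensembles*, arXiv:2601.10197.

[2] M. Kearns, *Efficient noise-tolerant learning from statistical queries*, J. ACM 45 (1998).

[3] A. Nietner et al., *On the average-case complexity of learning output distributions of quantum circuits*, Quantum 9, 1883 (2025).

[4] O. Shaya, Z. Holmes, C. Hirche and A. Angrisani, *On the complexity of quantum states and circuits from the orthogonal and symplectic groups*, arXiv:2509.07573.

[5] A. Nietner, *Free fermion distributions are hard to learn*, arXiv:2306.04731.

[6] S. Aaronson and S. Grewal, *Efficient tomography of non-interacting fermion states*, arXiv:2102.10458.

[7] L. Bittel, A. A. Mele, J. Eisert and L. Leone, *Optimal trace-distance bounds for free-fermionic states*, arXiv:2409.17953.

[8] S. Chen et al., *Optimal tomography of bosonic and fermionic Gaussian states*, arXiv:2607.11847.

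[9] G. Lami, *Fermionic Porter–Thomas statistics and their emergence in random matchgate circuits*, arXiv:2611.05479.

[10] J. Urschel, V.-E. Brunel, A. Moitra and P. Rigollet, *Learning determinantal point processes with moments and cycles*, ICML (2017).

[11] V. Feldman, C. Guzmán and S. Vempala, *Statistical query algorithms for mean vector estimation and stochastic convex optimization*, SODA (2017).

[12] S. Bobkov and M. Ledoux, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal. 10 (2000).

[13] S. Aida and D. Stroock, *Moment estimates derived from Poincaré and logarithmic Sobolev inequalities*, Math. Res. Lett. 1 (1994).

[14] R. Adamczak, W. Bednorz and P. Wolff, *Moment estimates implied by modified log-Sobolev inequalities*, ESAIM Probab. Stat. 21 (2017).

[15] W. Rudin, *Trigonometric series with gaps*, J. Math. Mech. 9 (1960).

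[16] R. Blei, *Analysis in Integer and Fractional Dimensions*, Cambridge University Press (2001).

[17] Y. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. 13 (1985).

[18] E. Bianchi, L. Hackl and M. Kieburg, *The Page curve for fermionic Gaussian states*, arXiv:2103.05416.

[19] F. Dyson, *Correlations between eigenvalues of a random matrix*, Commun. Math. Phys. 19 (1970).

[20] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).

[21] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press (2019).

## Appendix A. The cone identity

We verify (11). Put $M_s=\Gamma_{vi_s}$ and $A_s=J\Gamma_{i_si_{s+1}}J$. Then
$$t_{vi_s}=-\det M_s,\qquad t_{vi_si_{s+1}}=\tfrac12\operatorname{tr}(JM_sA_sM_{s+1}^{\mathsf T}).$$
A $2\times2$ matrix $M$ of independent standard normals satisfies $\mathbb E[\det M\cdot M_{cd}M_{ab}]=J_{ca}J_{db}$. The $M_s$ are independent, and each appears in one determinant and two traces. The expectation in (11) is therefore
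$$\Big(-\frac12\Big)^\ell\sum_{a,b,c,d}\ \prod_sJ_{c_sa_s}J_{c_{s+1}a_s}\prod_sJ_{d_sb_s}(A_s)_{b_sd_{s+1}}=\Big(-\frac12\Big)^\ell\operatorname{tr}\big[(JJ^{\mathsf T})^\ell\big]\operatorname{tr}\Big[\prod_sJA_s\Big].$$
The first trace equals $2$. Since $JA_s=-\Gamma_{i_si_{s+1}}J$, the second equals $-2(-1)^\ell t_L$. The expectation is thus $-2^{2-\ell}t_L$, as required. ∎
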